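\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RKHS}{\mathcal H}
\newcommand{\OSpace}{\mathbb X}
\newcommand{\NSpace}{\mathbb W}
\newcommand{\Reals}{\mathbb R}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\truedist}{p_{\mathrm{data}}}

\title{Bounding the estimation error of MMD nets via a single empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Dziugaite, Roy, and Ghahramani \cite{DRG} that bounds, in terms of fat-shattering dimension, the estimation error of a generator trained on the empirical maximum mean discrepancy (MMD). We give a short proof in which factoring a difference of squares reduces the problem to one ordinary empirical process. The original argument quotes a substantial theorem that converts fat-shattering dimension into Rademacher complexity. We prove that step too, by counting shattered sets, so that only textbook inequalities are assumed. The proof recovers all three rates and the explicit constant 12. It also removes one of the two hypotheses and improves a logarithmic factor.
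\end{abstract}

\section{Introduction}

The subject of this paper is the statistical cost of fitting a generative model from samples. A \emph{generator} $G_\theta$ turns random noise into synthetic data, and an \emph{MMD net} \cite{DRG} selects $\theta$ by minimizing the kernel two-sample statistic of Gretton et al.\ \cite{Gretton} between synthetic and observed data. Dziugaite, Roy, and Ghahramani \cite{DRG} showed that this choice is nearly optimal for the population MMD when two classes of kernel sections have polynomial fat-shattering dimension.

Their proof expands the statistic into three double sums and applies McDiarmid's inequality to each. The two sums that depend on $\theta$ each need a symmetrization lemma for dependent summands. The resulting Rademacher complexities are then bounded by a theorem quoted from Mendelson \cite{Mendelson}. Bounds of that kind rest on nontrivial entropy estimates, such as that of Mendelson and Vershynin \cite{MV} and its logarithm-free refinement by Rudelson and Vershynin \cite{RV}.

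Later analyses of MMD estimators work under other assumptions. Ni and Huo \cite{NH} obtain uniform bounds from an inequality for nonlinear statistics due to Maurer and Pontil \cite{MP}, which requires Lipschitz conditions. Briol et al.\ \cite{Briol} state bounds with no complexity term, based on the concentration of one empirical mean embedding. That approach suffices when the model distribution is used exactly. When an arbitrary family of generators shares one noise sample, as it does here, a complexity term is unavoidable (see the end of the appendix).

Our proof has two parts. The first is an identity showing that the error in the training objective is controlled by the \emph{sup-norm} error of the generator's empirical mean embedding. This is the supremum of an average of independent terms, so both symmetrization lemmas disappear and McDiarmid's inequality is used once. For a reader who grants the theorem quoted in \cite{DRG}, this half-page argument is the whole proof.

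The second part proves the quoted theorem, and it owes much to earlier work. The entropy bound in Lemma~\ref{lem:entropy} is due to Rudelson and Vershynin \cite{RV}. We reach it by repeatedly shrinking an interval around each function value, as do Aiyer et al.\ \cite{Aiyer}, who build on Long \cite{Long}. Each step uses Lemma~\ref{lem:vote}, a form of the covering theorem for partial binary classes that Alon, Hanneke, Moran, and Waknine \cite{AHMW} prove with sample compression and $\varepsilon$-nets. We prove it directly by counting shattered sets. Such counting goes back to Pajor \cite{Pajor}. It was used as a voting rule by Alon, Hanneke, Holzman, and Moran \cite{AHHM}, and in weighted form, for total binary classes, by Hanneke and Shaeiri \cite{HS}. Two choices keep our version short. We obtain the vote from a single extremal subclass, and we let its error rate depend on the scale, which turns the logarithmic losses into a convergent series.

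\section{Learning a generator by minimizing MMD}

Let $k$ be a positive definite kernel on $\OSpace$ with $|k|\le 1$, and let $\RKHS$ be its reproducing kernel Hilbert space. The kernel may take negative values. A distribution $q$ on $\OSpace$ has a \emph{mean embedding} $\mu_q=\int k(x,\cdot)\,q(\mathrm dx)$, which satisfies
\begin{equation}\label{eq:embedding}
\|\mu_q\|_\RKHS\le 1
\qquad\text{and}\qquad
|\langle f,\mu_q\rangle|=\Bigl|\int f\,\mathrm dq\Bigr|\le\|f\|_\infty
\quad\text{for } f\in\RKHS,
\end{equation}
where $\|f\|_\infty=\sup_x|f(x)|$. The squared MMD is $\MMD^2(\RKHS,q,q')=\|\mu_q-\mu_{q'}\|_\RKHS^2$, a number in $[0,4]$.

Fix generators $G_\theta:\NSpace\to\OSpace$, $\theta\in\Theta$, and a noise variable $W$ in $\NSpace$. Write $p_\theta$ for the law of $G_\theta(W)$. We observe i.i.d.\ data $X_1,\dots,X_N\sim\truedist$ and, independently, i.i.d.\ copies $W_1,\dots,W_M$ of $W$. With $Y_m=G_\theta(W_m)$, the unbiased estimate of the squared MMD is
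\begin{equation}\label{eq:cost}
\hat L(\theta)=\frac1{M(M-1)}\sum_{m\ne m'}k(Y_m,Y_{m'})-\frac2{MN}\sum_{m,n}k(X_n,Y_m)
\end{equation}
plus a term that does not involve $\theta$. Let $\mu$ and $\mu_\theta$ be the embeddings of $\truedist$ and $p_\theta$. Then
\[
L(\theta):=E\hat L(\theta)=\|\mu_\theta\|_\RKHS^2-2\langle\mu_\theta,\mu\rangle
=\MMD^2(\RKHS,\truedist,p_\theta)-\|\mu\|_\RKHS^2 .
\]
Let $\hat\theta$ minimize $\hat L$ and let $\theta^*$ minimize $L$. As in \cite{DRG}, we assume that these minimizers exist and that all functions and suprema below are measurable. The proof in \cite{DRG} takes $N=M$, and we allow any $N\ge M\ge2$.

\section{Estimation error bounds for MMD nets}

The richness of the generators is measured as follows.

\begin{definition}[Fat-shattering]
Let $F$ be a class of real functions on a set $\Omega$, let $h:\Omega\to\Reals$, and let $\varepsilon>0$. We say that $F$ \emph{$\varepsilon$-shatters} a finite set $S\subset\Omega$ \emph{at level $h$} if, for each $s\in\{-1,1\}^S$, some $f\in F$ satisfies $s(i)(f(i)-h(i))\ge\varepsilon$ for all $i\in S$. The dimension $\fat_\varepsilon(F)$ is the supremum of the sizes of the sets that $F$ $\varepsilon$-shatters at some level.
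\end{definition}

We can now state the main result of \cite{DRG}.

\begin{theorem}[estimation error]\label{thm:main}
Let
\[
\mathcal G_1=\{k(G_\theta(w),G_\theta(\cdot)):w\in\NSpace,\ \theta\in\Theta\},
\qquad
\mathcal G_2=\{k(x,G_\theta(\cdot)):x\in\OSpace,\ \theta\in\Theta\}.
\]
Suppose that, for $i=1,2$, there are $\gamma_i>1$ and $p_i\in\mathbb N$ with $\fat_\varepsilon(\mathcal G_i)\le\gamma_i\varepsilon^{-p_i}$ for all $\varepsilon>0$. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\MMD^2(\RKHS,\truedist,p_{\hat\theta})-\MMD^2(\RKHS,\truedist,p_{\theta^*})
< r(p_1,\gamma_1,M)+r(p_2,\gamma_2,M-1)+12\sqrt{\frac{\log(2/\delta)}{M}},
\]
where, for constants $C_p$ that depend only on $p$,
\[
r(p,\gamma,M)=C_p\sqrt\gamma
\begin{cases}
M^{-1/2}&\text{if }p<2,\\
M^{-1/2}\log^{3/2}M&\text{if }p=2,\\
M^{-1/p}&\text{if }p>2.
\end{cases}
\]
\end{theorem}

The appendix proves slightly more. Only the hypothesis on $\mathcal G_2$ is used (note that $\mathcal G_1\subset\mathcal G_2$), and the term $r(p_1,\gamma_1,M)$ may be deleted. The exponent $p_2$ may be any positive real number, and $\log^{3/2}$ may be replaced by $\log$.

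\section{Conclusion}

Although the MMD objective is quadratic in the generated sample, its uniform error is governed by a linear empirical process. Bounding that process takes one counting argument, applied at successive scales, and standard chaining. Any other bound on the expected supremum of the same process can be inserted in \eqref{eq:general} below to give an estimation error bound for MMD nets.

\appendix
\section{Proofs}

We first record the classical inequalities that we use without proof.

\begin{theorem}[McDiarmid's inequality; see \cite{BLM}]\label{thm:mcd}
Let $\Delta$ be a function of independent random variables that changes by at most $b_i$ when only the $i$th variable is changed. Then $\Pr(\Delta-E\Delta\ge t)\le\exp(-2t^2/\sum_ib_i^2)$ for $t>0$.
\end{theorem}

\begin{theorem}[{Hoeffding \cite[Sec.~5b]{Hoeffding}}]\label{thm:hoeffding}
Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent i.i.d.\ samples, and let $g$ take values in an interval of length $b$. Let $U$ be the average of $g(X_n,Y_m,Y_{m'})$ over all $n$ and all $m\ne m'$. Then $\Pr(U-EU\ge t)\le\exp(-2\kappa t^2/b^2)$ for $t>0$, where $\kappa=\min(N,\lfloor M/2\rfloor)$.
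\end{theorem}

We regard vectors in $\Reals^n$ as functions on $\{1,\dots,n\}$, with the normalized norm $\|f\|_2^2=\frac1n\sum_if(i)^2$.

\begin{theorem}[symmetrization and finite maxima; see \cite{BLM}]
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the i.i.d.\ copies $W_1,\dots,W_n$ of $W$. For a uniformly bounded class $\mathcal G$ and a finite nonempty set $V\subset\Reals^n$,
\begin{align}
E\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_ig(W_i)-Eg(W)\Bigr|
&\le2E\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_i\sigma_ig(W_i)\Bigr|,\label{eq:sym}\\
E\max_{v\in V}\Bigl|\frac1n\sum_i\sigma_iv(i)\Bigr|
&\le\max_{v\in V}\|v\|_2\,\sqrt{\frac{2\log(2|V|)}n}.\label{eq:max}
\end{align}
\end{theorem}

The next three lemmas replace the theorem that \cite{DRG} quotes from \cite{Mendelson}. The first finds a large subclass whose members nearly agree about which side of a given level they lie on.

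\begin{lemma}[voting]\label{lem:vote}
Let $A\subset\Reals^n$ be finite and nonempty, with $\fat_\varepsilon(A)\le d$ for some $\varepsilon>0$ and $d\ge1$. For every $h\in\Reals^n$ and $\ell\ge1$, there are $s\in\{-1,1\}^n$ and $A'\subset A$ with $|A'|\ge e^{-3\ell^2d}|A|$ such that each $f\in A'$ has
\begin{equation}\label{eq:wrong}
s(i)(f(i)-h(i))\le-\varepsilon
\end{equation}
for at most $4\cdot2^{-\ell}n$ coordinates $i$.
\end{lemma}

\begin{proof}
In this proof, ``shattered'' means $\varepsilon$-shattered at level $h$. Put $\lambda=2^\ell d/n$, and for $B\subset A$ let
\[
\Phi(B)=\sum_{S\text{ shattered by }B}\lambda^{|S|}.
\]
A nonempty $B$ shatters the empty set and no set of size greater than $d$, so
\[
1\le\Phi(B)\le\sum_{j\le d}\binom nj\lambda^j\le2^{\ell d}(1+d/n)^n\le e^{2\ell d}.
\]
Choose a nonempty $B\subset A$ that maximizes $|B|/\Phi(B)^\ell$. Comparing $B$ with $A$, and with its own subsets, gives
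\begin{equation}\label{eq:extremal}
|B|\ge e^{-2\ell^2d}|A|
\qquad\text{and}\qquad
\frac{|B'|}{|B|}\le\Bigl(\frac{\Phi(B')}{\Phi(B)}\Bigr)^{\ell}\quad\text{for all }B'\subset B.
\end{equation}

Let $B_i^\pm=\{f\in B:\pm(f(i)-h(i))\ge\varepsilon\}$. A set $S$ shattered by either of these classes is shattered by $B$ and does not contain $i$. If $S$ is shattered by both, then $B$ also shatters $S\cup\{i\}$. Hence
\[
\Phi(B_i^+)+\Phi(B_i^-)\le(1+u_i)\Phi(B),
\qquad\text{where}\quad
u_i=\frac1{\lambda\Phi(B)}\sum_{\substack{S\text{ shattered by }B\\ i\in S}}\lambda^{|S|}.
\]
Shattered sets have at most $d$ elements, so $\sum_iu_i\le d/\lambda=2^{-\ell}n$.

Choose $s(i)$ so that $B_i^{-s(i)}$ is a side with the smaller value of $\Phi$. This side consists of the $f\in B$ that satisfy \eqref{eq:wrong}. By \eqref{eq:extremal}, its proportion in $B$ is at most
\[
\min\Bigl\{1,\Bigl(\frac{1+u_i}2\Bigr)^\ell\Bigr\}\le2^{-\ell}+u_i,
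\]
where the inequality follows from convexity if $u_i\le1$ and is trivial otherwise. Summing over $i$, the members of $B$ satisfy \eqref{eq:wrong} at no more than $2\cdot2^{-\ell}n$ coordinates on average. By Markov's inequality, at least half of them do so at no more than $4\cdot2^{-\ell}n$ coordinates. These form $A'$, and $|A'|\ge|B|/2\ge e^{-3\ell^2d}|A|$.
\end{proof}

From now on, $t_j=(2/3)^j$, and $c_p$ denotes a constant that depends only on $p$ and may change from line to line.

\begin{lemma}[entropy]\label{lem:entropy}
Let $F\subset[-1,1]^n$ be nonempty, with $\fat_\varepsilon(F)\le\gamma\varepsilon^{-p}$ for $0<\varepsilon\le1$, where $\gamma\ge1$ and $p>0$. For each integer $J\ge0$, there is $F_J\subset F$ with $\log|F_J|\le c_p\gamma t_J^{-p}$ such that every $f\in F$ is within $\|\cdot\|_2$-distance $10t_J$ of $F_J$.
\end{lemma}

\begin{proof}
It is enough to bound the size of every finite nonempty $A\subset F$ whose pairwise distances exceed $10t_J$, because a largest such set can serve as $F_J$.

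Start from $A_0=A$ and $h_0=0$. For $j=0,\dots,J-1$, apply Lemma~\ref{lem:vote} to $A_j$ and $h_j$ with
\[
\varepsilon_j=t_j/3,\qquad d_j=\gamma(3/t_j)^p,\qquad\ell_j=2(J-j).
\]
Call the result $s_j$ and $A_{j+1}$, and put $h_{j+1}=h_j+t_js_j/3$. The intervals $I_j(i)=[h_j(i)-t_j,\,h_j(i)+t_j]$ start at $[-1,1]$ and are nested: $I_{j+1}(i)$ is the upper two thirds of $I_j(i)$ if $s_j(i)=1$, and the lower two thirds otherwise.

Fix $f\in A_J$. If $f(i)\in I_J(i)$, then $|f(i)-h_J(i)|\le t_J$. Otherwise $f(i)\in I_j(i)\setminus I_{j+1}(i)$ for some $j<J$, and $|f(i)-h_J(i)|\le2t_j$. In that case \eqref{eq:wrong} holds at step $j$, which happens for at most a fraction $4\cdot4^{-(J-j)}$ of the coordinates. Therefore
\[
\|f-h_J\|_2^2\le t_J^2+16\sum_{j<J}4^{-(J-j)}t_j^2
\le t_J^2\Bigl(1+16\sum_{m\ge1}(9/16)^m\Bigr)<25t_J^2 .
\]
Since the points of $A$ are more than $10t_J$ apart, $A_J$ is a single point. The size guarantees of Lemma~\ref{lem:vote} now give
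\[
\log|A|\le\sum_{j<J}3\ell_j^2d_j
\le12\cdot3^p\,\gamma t_J^{-p}\sum_{m\ge1}m^2(2/3)^{mp}
=c_p\gamma t_J^{-p}.\qedhere
\]
\end{proof}

Let $\rho_p(M)$ equal $M^{-1/2}$ if $p<2$, $M^{-1/2}\log M$ if $p=2$, and $M^{-1/p}$ if $p>2$. The passage from entropy to these rates is Dudley's chaining argument \cite{Dudley}.

\begin{lemma}[uniform deviation]\label{lem:deviation}
Let $\mathcal G$ be a class of functions $\NSpace\to[-1,1]$ with $\fat_\varepsilon(\mathcal G)\le\gamma\varepsilon^{-p}$ for $0<\varepsilon\le1$, where $\gamma\ge1$ and $p\ge0$. Then, for $M\ge2$,
\[
E\sup_{g\in\mathcal G}\Bigl|\frac1M\sum_mg(W_m)-Eg(W)\Bigr|\le c_p\sqrt\gamma\,\rho_p(M).
\]
\end{lemma}

\begin{proof}
The case $p=0$ follows from the case $p=1$, so let $p>0$. Condition on the sample, and let $F=\{(g(W_m))_{m\le M}:g\in\mathcal G\}$. A set shattered by $F$ cannot contain two indices with the same sample point, so $\fat_\varepsilon(F)\le\fat_\varepsilon(\mathcal G)$ and Lemma~\ref{lem:entropy} applies.

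Put $\pi_0f=0$, and for $j\ge1$ let $\pi_jf$ be a point of $F_j$ nearest to $f$. Write
\[
f=(f-\pi_Jf)+\sum_{j=1}^J(\pi_jf-\pi_{j-1}f).
\]
The first term has norm at most $10t_J$. The $j$th increment has norm at most $25t_j$ and takes at most $\exp(c_p\gamma t_j^{-p})$ values. Applying Cauchy--Schwarz to the first term and \eqref{eq:max} to the increments,
\[
E_\sigma\sup_{f\in F}\Bigl|\frac1M\sum_m\sigma_mf(m)\Bigr|
\le10t_J+c_p\sqrt{\frac\gamma M}\,\sum_{j=1}^Jt_j^{1-p/2}.
\]
Take the least $J$ with $t_J\le M^{-1/\max(p,2)}$. The geometric sum is then at most $c_p$ if $p<2$, at most $c_p\log M$ if $p=2$, and at most $c_pM^{1/2-1/p}$ if $p>2$. The claim follows from \eqref{eq:sym}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\sqrt{\log(2/\delta)/M}$. If $M=2$, then $12\eta>4$ and there is nothing to prove, so let $M\ge3$. Since $\hat L(\hat\theta)\le\hat L(\theta^*)$, the estimation error satisfies
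\begin{equation}\label{eq:split}
L(\hat\theta)-L(\theta^*)\le\sup_\theta|\hat L(\theta)-L(\theta)|+\bigl(\hat L(\theta^*)-L(\theta^*)\bigr).
\end{equation}

\emph{The supremum.} Define the empirical embeddings $\hat\mu=\frac1N\sum_nk(X_n,\cdot)$ and $\hat\mu_\theta=\frac1M\sum_mk(G_\theta(W_m),\cdot)$, and let
\[
Z=\sup_\theta\|\hat\mu_\theta-\mu_\theta\|_\infty
=\sup_{g\in\mathcal G_2}\Bigl|\frac1M\sum_mg(W_m)-Eg(W)\Bigr|.
\]
Restoring the diagonal terms in \eqref{eq:cost} gives
\[
\hat L(\theta)=\|\hat\mu_\theta\|_\RKHS^2-2\langle\hat\mu_\theta,\hat\mu\rangle+\frac{a_\theta}{M-1},
\qquad
a_\theta=\|\hat\mu_\theta\|_\RKHS^2-\frac1M\sum_mk(Y_m,Y_m)\in[-1,1].
\]
Subtracting $L(\theta)$ and factoring the difference of squares, we obtain
\begin{equation}\label{eq:identity}
\hat L(\theta)-L(\theta)
=\langle\hat\mu_\theta-\mu_\theta,\ \hat\mu_\theta+\mu_\theta-2\hat\mu\rangle
-2\langle\mu_\theta,\ \hat\mu-\mu\rangle+\frac{a_\theta}{M-1}.
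\end{equation}
Each of $\hat\mu_\theta$, $\mu_\theta$, and $\hat\mu$ is the embedding of a distribution on $\OSpace$, so \eqref{eq:embedding} yields
\[
\sup_\theta|\hat L(\theta)-L(\theta)|\le\Delta:=4Z+2\|\hat\mu-\mu\|_\RKHS+\frac1{M-1}.
\]
By independence, $E\|\hat\mu-\mu\|_\RKHS^2\le1/N$, and so $E\Delta\le4EZ+4/\sqrt M$. Changing one $W_m$ moves $\Delta$ by at most $8/M$, and changing one $X_n$ moves it by at most $4/N$. The squares of these bounds sum to at most $80/M$. By Theorem~\ref{thm:mcd}, $\Delta\le E\Delta+\sqrt{40}\,\eta$ with probability at least $1-\delta/2$.

\emph{The term at $\theta^*$.} The parameter $\theta^*$ is not random, and $\hat L(\theta^*)$ is the statistic $U$ of Theorem~\ref{thm:hoeffding} for
\[
g(x,y,y')=k(y,y')-k(x,y)-k(x,y').
\]
Clearly $g\le3$. Also $0\le\|k(y,\cdot)+k(y',\cdot)-k(x,\cdot)\|_\RKHS^2\le3+2g$, so $g\ge-3/2$. With $b=9/2$ and $\kappa=\lfloor M/2\rfloor\ge M/3$, we get $\hat L(\theta^*)-L(\theta^*)\le\sqrt{243/8}\,\eta$ with probability at least $1-\delta/2$.

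Now $\sqrt{40}+\sqrt{243/8}<6.4+5.6=12$. Hence, by \eqref{eq:split}, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
L(\hat\theta)-L(\theta^*)<4EZ+\frac4{\sqrt M}+12\eta.
\end{equation}
By Lemma~\ref{lem:deviation}, the first two terms on the right total at most $c_{p_2}\sqrt{\gamma_2}\,\rho_{p_2}(M)$. Since $\log M\le2\log^{3/2}(M-1)$ for $M\ge3$, this is at most $r(p_2,\gamma_2,M-1)$ when $C_{p_2}=2c_{p_2}$.
\end{proof}

Finally, we check that some restriction on the generators is necessary. Take $\OSpace=\{0,1\}$, $k(x,y)=xy$, data identically equal to $1$, and $W$ uniform on $[0,1]$. Let the generators be the indicator of $[0,1/2]$ and the indicators of all finite sets. Then
\[
\hat L(\theta)+1=\frac1{M(M-1)}\sum_{m\ne m'}(1-Y_m)(1-Y_{m'})\ge0,
\]
so the indicator of $\{W_1,\dots,W_M\}$ minimizes $\hat L$. Its squared MMD is $1$, while that of the indicator of $[0,1/2]$ is $1/4$. Its estimation error is therefore $3/4$ at every sample size.

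\begin{thebibliography}{99}

\bibitem{Aiyer} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{AHMW} N.~Alon, S.~Hanneke, S.~Moran, and T.~Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Briol} F.-X.~Briol, A.~Barp, A.~B.~Duncan, and M.~Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

\bibitem{Dudley} R.~M.~Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J.\ Funct.\ Anal.} 1, 1967.

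\bibitem{DRG} G.~K.~Dziugaite, D.~M.~Roy, and Z.~Ghahramani. Training generative neural networks via Maximum Mean Discrepancy optimization. In \emph{UAI}, 2015. arXiv:1505.03906.

\bibitem{Gretton} A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{J.\ Mach.\ Learn.\ Res.} 13, 2012.

\bibitem{HS} S.~Hanneke and A.~Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58, 1963.

\bibitem{Long} P.~M.~Long. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. In \emph{COLT}, 2001.

\bibitem{MP} A.~Maurer and M.~Pontil. Uniform concentration and symmetrization for weak interactions. In \emph{COLT}, 2019.

\bibitem{Mendelson} S.~Mendelson. A few notes on statistical learning theory. In \emph{Advanced Lectures on Machine Learning}. Springer, 2003.

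\bibitem{MV} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent.\ Math.} 152, 2003.

\bibitem{NH} Y.~Ni and X.~Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.

\bibitem{Pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann.\ of Math.} 164, 2006.

\end{thebibliography}

\end{document}
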